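# Degree theory for generalized variational inequalities without approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kien, Wong, Wong and Yao defined a degree for the inclusion $0\in F(x)+N_K(x)$, where $K\subset\mathbb R^n$ is nonempty, closed and convex and $F$ is upper semicontinuous with nonempty compact convex values. We obtain this degree and its properties without approximating $F$. If no solution lies on the boundary of a bounded open set $\Omega$, the degree is the Brouwer degree of $I-g$ for any continuous $g:\overline\Omega\to K$ such that $\langle u,x-g(x)\rangle>0$ whenever $x\in K\cap\partial\Omega$ and $u\in F(x)$. The same maps give short proofs of their two applications: existence of a solution under a coercivity condition, and stability of an isolated solution of nonzero degree under lower semicontinuous, closed convex valued perturbations of $F$ and pseudo-Lipschitz convex perturbations of $K$.

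*Keywords:* Degree theory; Generalized variational inequality; Descent map; Solution existence; Solution stability

## 1. Introduction

The Brouwer degree detects solutions of an equation from information on the boundary of a domain. Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\phi:\overline\Omega\to\mathbb R^n$ be continuous with $0\notin\phi(\partial\Omega)$. We shall use Brouwer's fixed point theorem for a ball and the following standard facts about the integer $d(\phi,\Omega,0)$ (see [4]).

**Theorem 1.1.**

1. *(Normalization) $d(I-p,\Omega,0)=1$ for $p\in\Omega$, where $I$ is the identity.*
2. *(Existence) If $\phi$ has no zero, then $d(\phi,\Omega,0)=0$.*
3. *(Additivity) If $\Omega_1,\Omega_2\subset\Omega$ are disjoint open sets, possibly empty, whose union contains all zeros of $\phi$, then $d(\phi,\Omega,0)=d(\phi,\Omega_1,0)+d(\phi,\Omega_2,0)$.*
4. *(Homotopy invariance) The degree is constant along a continuous homotopy with no zero on $\partial\Omega$.*

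Let $K\subset\mathbb R^n$ be nonempty, closed and convex, with metric projection $\Pi_K$ and normal cone
$$N_K(x)=\{v:\langle v,y-x\rangle\le0\ \ \forall y\in K\},\qquad x\in K.$$
For a multifunction $F$, the generalized variational inequality $\mathrm{GVI}(F,K)$ asks for $x\in K$ with
$$0\in F(x)+N_K(x).\tag{1.1}$$
Equivalently, some $u\in F(x)$ satisfies $\langle u,x-y\rangle\le0$ for all $y\in K$. When $F=f$ is single-valued and continuous, the solutions are the zeros of the natural map
$$\Phi_f(x)=x-\Pi_K(x-f(x)),$$
and Theorem 1.1 applies; see Facchinei and Pang [6]. For a multifunction, the values of the natural map need not be convex.

Kien, Wong, Wong and Yao [9] overcame this by taking Cellina's approximate selections $f_\epsilon$ of $F$ and extending them by Tietze's theorem. Their main result is that $d(\Phi_{f_\epsilon},\Omega,0)$ is constant for small $\epsilon$ and that this constant has the usual properties of a degree [9, Lemma 2.2, Theorems 2.1 and 2.2]. The definition, existence, homotopy invariance, additivity and excision each require a passage to the limit along subsequences. Two applications follow [9, Theorems 3.1 and 3.2].

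One could instead pass to the convex-valued normal map $F\circ\Pi_K+I-\Pi_K$ and quote the degree of Cellina and Lasota [3], but that moves the approximation argument into the quoted theory. Approximation also underlies the recent degree of Infante and Scopelliti [8]. Degrees for variational inequalities in Banach spaces are developed in [1,10].

Our aim is to prove the main result of [9], and both applications, with no approximation of $F$. At a point $x\in K$ which is not a solution, some $y\in K$ satisfies $\langle u,x-y\rangle>0$ for all $u\in F(x)$. We choose $y=g(x)$ continuously and take the degree of $I-g$. The possible choices form a convex set, so the degree is well defined. Existence, additivity and excision are read off from a single $g$. The remaining properties hold because a strict inequality survives small perturbations.

The proofs use neither Cellina's theorem nor Tietze's, and no fixed point theorem or degree for multifunctions. The stability theorem uses Michael's selection theorem, as in [9], but not the Hölder estimate for projections onto moving sets that is invoked there.

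The ingredients are classical. Patching such points $y$ by a partition of unity is Browder's method [2] for proving existence on compact convex sets. Kryszewski and Maciejewski [11] use separation and partitions of unity within a longer construction of a coincidence degree. Demichelis and Germano [5] showed that the index of Nash equilibria does not depend on the Nash field used to compute it, an analogue of Lemma 2.1(b) below. What we add is the use of Browder's map as the *definition* of the degree of (1.1), and the resulting proofs.

Section 2 constructs the degree and Section 3 treats the applications. The four theorems there are numbered like their counterparts in [9].

## 2. Degree theory for GVIs

In this section $\Omega$ is bounded and open, $X\supset\overline\Omega$ is closed, and $B$ is the closed unit ball. A *pair* $(F,K)$ consists of a nonempty closed convex set $K\subset\mathbb R^n$ and an upper semicontinuous (u.s.c.) multifunction $F:K\cap X\to2^{\mathbb R^n}$ with nonempty compact convex values. Its graph $\operatorname{Gr}F$ is closed, and $F$ is bounded on bounded sets. The reader may take $X=\mathbb R^n$ everywhere except in Theorem 3.2.

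A *descent map* for $(F,K)$ on a set $A\subset\overline\Omega$ is a continuous map $g:\overline\Omega\to K$ such that
$$\langle u,x-g(x)\rangle>0\qquad\text{for all }x\in K\cap A,\ u\in F(x).\tag{2.1}$$
If $g$ is such a map, then $A$ contains no solution of (1.1). Nor does $A$ contain a fixed point of $g$, since a fixed point lies in $K$ and would violate (2.1).

**Lemma 2.1.** *Let $(F,K)$ be a pair.*

(a) *There is a descent map on every compact set $A\subset\overline\Omega$ that contains no solution.*

(b) *The number $d(I-g,\Omega,0)$ is the same for all descent maps $g$ on $\partial\Omega$.*

**Proof.** (a) Let $x\in K\cap A$. The closed convex set $F(x)+N_K(x)$ misses $0$, so there is a vector $w$ with
$$\langle u+v,w\rangle<0\qquad\text{for all }u\in F(x),\ v\in N_K(x).$$
Since $N_K(x)$ is a cone, $\langle\cdot,w\rangle$ is negative on $F(x)$ and nonpositive on $N_K(x)$. The bipolar of a convex cone is its closure, so $w$ is a limit of vectors $s(y-x)$ with $s>0$ and $y\in K$. As $F(x)$ is compact, one of these points $y$ satisfies $\langle u,x-y\rangle>0$ for all $u\in F(x)$. By upper semicontinuity and compactness of $F(x)$, there is an open neighborhood $U$ of $x$ such that
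$$\langle u,x'-y\rangle>0\qquad\text{for all }x'\in U\cap K\cap A,\ u\in F(x').$$

Cover $K\cap A$ by finitely many such sets $U_1,\dots,U_m$, with corresponding points $y_1,\dots,y_m$. Add $U_0=\mathbb R^n\setminus(K\cap A)$ and any $y_0\in K$. If $(a_i)$ is a continuous partition of unity subordinate to this cover, then $g=\sum_{i=0}^m a_iy_i$ takes values in $K$ and satisfies (2.1).

(b) If $g_0,g_1$ are descent maps on $\partial\Omega$, then so is $(1-t)g_0+tg_1$ for $t\in[0,1]$. Hence this homotopy has no fixed point on $\partial\Omega$, and Theorem 1.1(4) applies. $\square$

The next lemma handles every perturbation in the paper.

**Lemma 2.2.** *Let $g$ be a descent map for $(F,K)$ on $\partial\Omega$. There is $\delta>0$ with the following property. If a pair $(F',K')$ satisfies*
$$\operatorname{dist}((x,u),\operatorname{Gr}F)\le\delta\qquad\text{for all }x\in K'\cap\partial\Omega,\ u\in F'(x),\tag{2.2}$$
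$$\operatorname{dist}(g(x),K')\le\delta\qquad\text{for all }x\in\overline\Omega,\tag{2.3}$$
*then $g'=\Pi_{K'}\circ g$ is a descent map for $(F',K')$ on $\partial\Omega$, and $d(I-g',\Omega,0)=d(I-g,\Omega,0)$.*

**Proof.** Let $E_\delta$ be the set of triples $(x,u,y)$ with
$$x\in\partial\Omega,\quad \operatorname{dist}((x,u),\operatorname{Gr}F)\le\delta,\quad \|y-g(x)\|\le\delta,\quad \langle u,x-y\rangle\le0.$$
These sets are compact and nested, and $\bigcap_{\delta>0}E_\delta=\emptyset$ by (2.1). So we can choose $\delta$ with $E_\delta=\emptyset$ and $\delta<\min_{x\in\partial\Omega}\|x-g(x)\|$.

By (2.3), $\|g'-g\|\le\delta$ on $\overline\Omega$. The first condition on $\delta$, with (2.2), makes $g'$ a descent map. The second shows that the segment from $g$ to $g'$ has no fixed point on $\partial\Omega$. $\square$

**Definition 2.1.** If $\mathrm{GVI}(F,K)$ has no solution on $\partial\Omega$, put
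$$d(F+N_K,\Omega,0)=d(I-g,\Omega,0),$$
where $g$ is any descent map on $\partial\Omega$.

Lemma 2.1 justifies the definition. Lemma 2.2 says that pairs satisfying (2.2) and (2.3) have no solution on $\partial\Omega$ and have the same degree as $(F,K)$. Condition (2.3) is automatic when $K'=K$.

**Example 2.1.** Let $F(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $F(0)=[-1,1]$, as in [9, Example 2.1]. Whenever $0\in K\cap\Omega$, the constant $g=0$ is a descent map on $\partial\Omega$, so the degree is $1$.

Part (b) of the next theorem contains [9, Lemma 2.2] and shows that our degree is the one defined in [9].

**Theorem 2.1.** *Let $(F,K)$ be a pair with no solution on $\partial\Omega$.*

(a) *(Existence) If $d(F+N_K,\Omega,0)\ne0$, then there is a solution in $K\cap\Omega$.*

(b) *(Exact and approximate selections) There is $\bar\epsilon>0$ such that, if $0\le\epsilon\le\bar\epsilon$ and $f:\mathbb R^n\to\mathbb R^n$ is continuous with*
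$$f(x)\in F((x+\epsilon B)\cap K\cap X)+\epsilon B\qquad\text{for all }x\in K\cap\partial\Omega,$$
*then $0\notin\Phi_f(\partial\Omega)$ and $d(\Phi_f,\Omega,0)=d(F+N_K,\Omega,0)$.*

**Proof.** (a) If $\overline\Omega$ contains no solution, take a descent map $g$ on $\overline\Omega$. It has no fixed point, so $d(I-g,\Omega,0)=0$.

(b) Take $\bar\epsilon=\delta/2$, with $\delta$ from Lemma 2.2. Then $(f,K)$ has no solution on $\partial\Omega$ and has the same degree as $(F,K)$. In particular $0\notin\Phi_f(\partial\Omega)$.

Put $p(x)=\Pi_K(x-f(x))$. For $x\in K\cap\partial\Omega$, the projection inequality $\langle x-f(x)-p(x),x-p(x)\rangle\le0$ gives
$$\langle f(x),x-p(x)\rangle\ge\|\Phi_f(x)\|^2>0.$$
Thus $p$ is a descent map for $(f,K)$ on $\partial\Omega$, and $I-p=\Phi_f$. $\square$

**Theorem 2.2.** *Let $(F,K)$, $(F_0,K)$ and $(F_1,K)$ be pairs.*

(a) *(Homotopy invariance) Put $F_t=(1-t)F_0+tF_1$. If $\mathrm{GVI}(F_t,K)$ has no solution on $\partial\Omega$ for any $t\in[0,1]$, then*
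$$d(F_0+N_K,\Omega,0)=d(F_1+N_K,\Omega,0).$$

(b) *(Additivity) If $\Omega_1,\Omega_2\subset\Omega$ are disjoint open sets and $\mathrm{GVI}(F,K)$ has no solution in $\overline\Omega\setminus(\Omega_1\cup\Omega_2)$, then*
$$d(F+N_K,\Omega,0)=d(F+N_K,\Omega_1,0)+d(F+N_K,\Omega_2,0).$$

(c) *(Excision) If $D\subset\overline\Omega$ is closed and $\mathrm{GVI}(F,K)$ has no solution in $D\cup\partial\Omega$, then*
$$d(F+N_K,\Omega,0)=d(F+N_K,\Omega\setminus D,0).$$

**Proof.** (a) Each $(F_t,K)$ is a pair. If $F_0(x)\cup F_1(x)\subset cB$ on $K\cap\partial\Omega$, then $F_s(x)\subset F_t(x)+2c|s-t|B$ there. By Lemma 2.2 the degree is locally constant in $t$, hence constant.

(b) Take a descent map $g$ on $\overline\Omega\setminus(\Omega_1\cup\Omega_2)$. This set contains $\partial\Omega$, $\partial\Omega_1$ and $\partial\Omega_2$, so $I-g$ computes all three degrees. Apply Theorem 1.1(3).

(c) Apply (b) with $\Omega_1=\Omega\setminus D$ and $\Omega_2=\emptyset$. $\square$

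**Remark 2.1.** The text of [9] available to us omits $N_K$ from the hypothesis of (a), and has $\partial\Omega$ for $\overline\Omega$ in (b) and $\partial D$ for $D$ in (c). These must be misprints, since the literal statements fail. For (a), take $K=\mathbb R\times\{0\}$, the unit disc, and the maps $(\pm x_1,1)$, which have degrees $\pm1$. For (b) and (c), take $F=I$, $K=\mathbb R$, and remove $[-1,1]$ from $(-2,2)$.

## 3. Applications

We begin with solution existence. In [9, Theorem 3.1] the set
$$\Big\{x\in K:\inf_{u\in F(x)}\langle u,x-\hat x\rangle\le0\Big\}$$
is assumed bounded. It contains the set $L$ below, so our statement includes that one. Coercivity results are often deduced by truncation from an existence theorem on compact sets; see [7] for the classical theory. The proof here needs only Lemma 2.1(a) and Brouwer's fixed point theorem.

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to2^{\mathbb R^n}$ be u.s.c. with nonempty compact convex values. If, for some $\hat x\in K$, the set*
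$$L=\{x\in K:\langle u,x-\hat x\rangle<0\ \ \forall u\in F(x)\}$$
*is bounded, then $\mathrm{GVI}(F,K)$ has a solution.*

**Proof.** Suppose there is none. Let $\Omega\supset L$ be an open ball centered at $\hat x$, and let $g$ be a descent map on $\overline\Omega$. By Brouwer's theorem, $\Pi_{\overline\Omega}\circ g$ has a fixed point $x$. Since $g(x)\ne x$, the point $g(x)$ lies outside $\overline\Omega$. Hence $x\in\partial\Omega$ and $x=(1-t)\hat x+tg(x)$ for some $t\in(0,1)$. Thus $x\in K\setminus L$, and some $u\in F(x)$ has $\langle u,x-\hat x\rangle\ge0$. But then
$$0=(1-t)\langle u,x-\hat x\rangle+t\langle u,x-g(x)\rangle>0,$$
a contradiction. $\square$

We turn to solution stability. Let $M$ and $\Lambda$ be subsets of Euclidean spaces, and let $F:M\times\mathbb R^n\to2^{\mathbb R^n}$ and $K:\Lambda\to2^{\mathbb R^n}$ be multifunctions. Write $S(\mu,\lambda)$ for the solution set of
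$$0\in F(\mu,x)+N_{K(\lambda)}(x),$$
and $B(x_0,\sigma)$ for the open ball with center $x_0$ and radius $\sigma$.

We use Michael's theorem [12] in the following form: a lower semicontinuous (l.s.c.) multifunction from a metric space to $\mathbb R^n$ with nonempty closed convex values has a continuous selection.

The formulas in conditions (ii) and (iii) of [9, Theorem 3.2] are corrupted in the text available to us. We read them as the usual pseudo-Lipschitz condition and the nonvanishing of the local degree.

**Theorem 3.2.** *Let $x_0\in S(\mu_0,\lambda_0)$, and let $X_0,M_0,\Lambda_0$ be neighborhoods of $x_0,\mu_0,\lambda_0$. Put $F_0=F(\mu_0,\cdot)$ and $K_0=K(\lambda_0)$. Suppose that:*

(i) *$F$ is l.s.c. on $M_0\times X_0$ with nonempty closed convex values, and $F_0$ is u.s.c. on $X_0$ with compact values;*

(ii) *$K$ has closed convex values on $\Lambda_0$, and there are $k>0$ and neighborhoods $V\subset\Lambda_0$ of $\lambda_0$ and $W$ of $x_0$ such that*
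$$K(\lambda)\cap W\subset K(\lambda')+k\|\lambda-\lambda'\|B\qquad\text{for all }\lambda,\lambda'\in V;$$

(iii) *$x_0$ is isolated in $S(\mu_0,\lambda_0)$, and $d(F_0+N_{K_0},B(x_0,\sigma),0)\ne0$ for all small $\sigma>0$.*

*Then $x_0$ has a bounded open neighborhood $Q_0$ such that $(\mu,\lambda)\mapsto S(\mu,\lambda)\cap Q_0$ has nonempty values near $(\mu_0,\lambda_0)$ and is l.s.c. at $(\mu_0,\lambda_0)$.*

**Proof.** Choose $r>0$ so that $X=x_0+2rB$ lies in $X_0\cap W$, $S(\mu_0,\lambda_0)\cap X=\{x_0\}$, and (iii) holds for $\sigma\le r$. Put $Q_0=B(x_0,r)$. Both conclusions follow if we show that each ball $\Omega=B(x_0,\sigma)$, $0<\sigma\le r$, meets $S(\mu,\lambda)$ for all $(\mu,\lambda)$ close enough to $(\mu_0,\lambda_0)$.

Let $g$ be a descent map for $(F_0,K_0)$ on $\partial\Omega$. For $t\in(0,1]$, the map $(1-t)\Pi_{K_0}+tg$ is another, since on $K_0$ this change multiplies $x-g(x)$ by $t$. The projection $\Pi_{K_0}$ is nonexpansive and fixes $x_0$, so it maps $\overline\Omega$ into itself. Taking $t$ small, we may therefore assume that $g(\overline\Omega)\subset K_0\cap X$.

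Let $f$ be a continuous selection of $F$ on $M_0\times X_0$. We apply Lemma 2.2 with $F'=f(\mu,\cdot)$ and $K'=K(\lambda)$, where $\mu\in M_0$ and $\lambda\in V$. By (ii), $K(\lambda)$ is nonempty and
$$\operatorname{dist}(g(x),K(\lambda))\le k\|\lambda-\lambda_0\|\qquad\text{for all }x\in\overline\Omega.$$
For $x\in K(\lambda)\cap\partial\Omega$, the point $x'=\Pi_{K_0}(x)\in\overline\Omega$ satisfies $\|x-x'\|\le k\|\lambda-\lambda_0\|$, again by (ii). Hence
$$\operatorname{dist}\big((x,f(\mu,x)),\operatorname{Gr}F_0\big)\le k\|\lambda-\lambda_0\|+\|f(\mu,x)-f(\mu_0,x')\|.$$
Since $f$ is continuous and $\overline\Omega$ is compact, the right side tends to $0$ uniformly in $x$ as $(\mu,\lambda)\to(\mu_0,\lambda_0)$.

Thus (2.2) and (2.3) hold for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$, and for these parameters
$$d(f(\mu,\cdot)+N_{K(\lambda)},\Omega,0)=d(F_0+N_{K_0},\Omega,0)\ne0.$$
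Theorem 2.1(a) gives $x\in\Omega$ with $0\in f(\mu,x)+N_{K(\lambda)}(x)$. Since $f(\mu,x)\in F(\mu,x)$, this point belongs to $S(\mu,\lambda)$. $\square$

## References

[1] I. Benedetti, V. Obukhovskii, On the index of solvability for variational inequalities in Banach spaces, Set-Valued Analysis 16 (2008) 67–92.

[2] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Mathematische Annalen 177 (1968) 283–301.

[3] A. Cellina, A. Lasota, A new approach to the definition of topological degree for multi-valued mappings, Atti della Accademia Nazionale dei Lincei, Rendiconti 47 (1969) 434–440.

[4] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

[5] S. Demichelis, F. Germano, On the indices of zeros of Nash fields, Journal of Economic Theory 94 (2000) 192–217.

[6] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

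[7] S.C. Fang, E.L. Peterson, Generalized variational inequalities, Journal of Optimization Theory and Applications 38 (1982) 363–383.

[8] G. Infante, D. Scopelliti, Approximable set-valued selections, arXiv:2612.16319, 2026.

[9] B.T. Kien, M.-M. Wong, N.C. Wong, J.C. Yao, Degree theory for generalized variational inequalities and applications, European Journal of Operational Research 192 (2009) 730–736.

[10] I.-S. Kim, M. Väth, A degree theory for variational inequalities with sums of maximal monotone and $(S_+)$ operators, Topological Methods in Nonlinear Analysis 47 (2016) 405–422.

[11] W. Kryszewski, M. Maciejewski, Degree for weakly upper semicontinuous perturbations of quasi-$m$-accretive operators, arXiv:2008.06579, 2020.

[12] E. Michael, Continuous selections. I, Annals of Mathematics 63 (1956) 361–382.
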